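\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hT}{\hat{\mathcal{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A sharp depth condition for pricing Bermudan options\\
with midpoint/greedy regression trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

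\begin{abstract}
El Filali Ech-chafiq, Henry-Labord\`ere and Lelong price Bermudan options by the Longstaff--Schwartz algorithm with regression trees. Each cell is cut in a random direction, at its midpoint with probability $q>0$ and at the least squares threshold otherwise. They let the number of paths $M$ and the depth $p$ grow one after the other, and leave the joint limit open. We find all the depth sequences $p\to\infty$ for which the algorithm converges in every Markov model with densities, square integrable payoffs and no ties between exercise and continuation. For $0<q<1$ the condition is $2^p=O(M)$, and for $q=1$ it is $2^p=o(M)$. It is the same for the in-sample price and for the resimulated price. Sufficiency holds in every dimension. Necessity comes from a one-dimensional model with two exercise dates. If $0<q<1$ and $2^p/M$ is unbounded, then for a Baire-generic continuous continuation value in that model, the in-sample price tends along a subsequence to the value of the option under perfect foresight.
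\end{abstract}

{\bf keywords}: Regression trees, Bermudan options, Optimal stopping, Universal consistency, Look-ahead bias

\section{Introduction}

The holder of a Bermudan option exercises when the payoff reaches the continuation value. The algorithm of \citet{LS}, LS for short, estimates that value by regression on $M$ simulated paths. The regression space has to grow with $M$ to remove the approximation error. If it grows too fast, each path is fitted to its own future and the price is wrong. For linear regression, \citet{CLP} proved convergence when the two limits are taken in turn. \citet{GY} found the critical growth of polynomial bases for regression-based pricing in Brownian and lognormal models, and \citet{WLC} related the look-ahead bias to the number of regressors per path. \citet{Egloff} and \citet{Zanger} gave joint error bounds for least squares minimization over classes of finite Vapnik--Chervonenkis dimension. A greedy tree does not perform such a global minimization. \citet{EHL} studied LS with trees that mix midpoint cuts and greedy cuts. They treated $M\to\infty$ at a fixed depth $p$, and $p\to\infty$ for an infinite sample. At the end of their Section~4 they point out that the joint limit is not covered.

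The theory of regression trees leaves a gap at the same place. The usual estimation bounds count all the partitions that a tree could produce; see \citet{Nobel}, \citet{SBV} and \citet{KT}. Expressed through the depth, they require $2^p$ to be smaller than $M$ by at least a logarithmic factor. At the other extreme, \citet{CSW} show that forests grown down to a fixed node size are inconsistent, and \citet{CM} show that optimizing over tree policies of unbounded depth can overestimate the value of a stopping problem. These results do not locate the depth at which a greedy tree starts to fail.

We locate that depth for the trees of \citet{EHL}, in the worst case over models with densities, square integrable payoffs and no ties. Let $q\in(0,1)$ be the probability of a midpoint cut, and let $p\to\infty$. Theorem~\ref{thm:main} says that LS converges in all these models if and only if
\[
p\le \log_2M+O(1).
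\]
So the logarithmic factor can be removed, and even $2^p=o(M)$ is more than is needed. One may allow a thousand leaves per path and still obtain the right limit. This is due to the greedy cuts, since it is false for $q=1$. On the other hand, any unbounded excess over $\log_2M$, however slow, makes the algorithm fail in some one-dimensional model, and resimulation does not repair it.

Both directions turn on balance. To separate $M$ points in $\log_2M+O(1)$ levels, almost all cuts must be close to medians. We show that greedy cuts cannot remain so in cells where noise dominates. This is related to end-cut preference \citep{BFOS,Ishwaran,CKT,XCT}. We need a weaker property, but for most of the data-dependent cells at the bottom of the tree, and we prove it by an entropy argument. For the counterexample, we construct a signal that attracts almost all greedy cuts to the midpoints, down to cells with a bounded number of points. Its primitive is a variant of the alternating Takagi function \citep[see][]{AK}. Distributions designed to steer greedy cuts appear in \citet{BDL}, and \citet{Olshen} used Baire category to disprove almost sure consistency of certain tree rules.

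Section~\ref{sec:trees} defines the trees. Section~\ref{sec:ls} describes the algorithm and states the main result. Section~\ref{sec:cv} proves that the depth condition is sufficient, and Section~\ref{sec:div} that it is necessary.

\section{Regression trees}
\label{sec:trees}

Consider a sample $(X_i,Y_i)_{1\le i\le M}$ in $[0,1]^d\times\R$, where the $X_i$ are i.i.d.\ with a density. We write $n(B)$ for the number of $X_i$ in a set $B$, and $\P_M(B)=n(B)/M$.

A node is a binary word $v$, and its depth is its length $|v|$. Each node has a \emph{label}, made of a direction $\delta_v$ and a type. The direction is uniform on $\{1,\dots,d\}$. The type is \emph{midpoint} with probability $q\in(0,1]$ and \emph{greedy} otherwise. All these choices are independent of each other and of the sample. The cells are
\[
A_\emptyset=[0,1]^d,\qquad A_{v0}=A_v\cap\{x:x^{\delta_v}\le s_v\},\qquad A_{v1}=A_v\setminus A_{v0}.
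\]
At a midpoint node, $s_v$ halves the side $\delta_v$ of $A_v$. At a greedy node, $s_v$ is the smallest threshold that minimizes the residual sum of squares. Equivalently, for any constant $c$, it maximizes the score
\begin{equation}
\label{eq:score}
\sum_{e=0,1}\frac1{n(A_{ve})}\Big(\sum_{X_i\in A_{ve}}(Y_i-c)\Big)^2,\qquad 0/0=0.
\end{equation}
When $c$ is the mean response $\bar Y$ in $A_v$, the score is the \emph{gain}
\begin{equation}
\label{eq:gain}
\frac{n(A_v)}{n(A_{v0})\,n(A_{v1})}\Big(\sum_{X_i\in A_{v0}}(Y_i-\bar Y)\Big)^2 .
\end{equation}
Let $A_k(x)$ be the cell of depth $k$ that contains $x$. The estimator $\hT_p^M(x)$ is the mean response in the leaf $A_p(x)$.

We add two conventions to this construction of \citet{EHL}. First, midpoint cuts are always performed, and an empty leaf takes the mean response of its last nonempty ancestor. Second, a cell in which all responses are equal is cut at its midpoint whatever its type. This gives the same estimator as stopping there. In any other cell the best gain is a.s.\ positive, so only a cut at the midpoint can create an empty child.

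The next lemma is a pointwise form of the shrinking argument in Theorem~4.2 of \citet{EHL}.

\begin{lemma}
\label{lem:diam}
Given the sample and a point $x$, the labels met along the path of $x$ are i.i.d., and the conditional expectation of $\diam A_k(x)$ is at most $d(1-\frac q{2d})^k$.
\end{lemma}
\begin{proof}
The node of depth $k$ on the path is determined by the sample and the labels of smaller depth. At each step, each side is halved with probability at least $q/d$, and no side ever grows.
\end{proof}

\section{LS algorithm with regression trees}
\label{sec:ls}

\subsection{Notation}

A \emph{model} consists of a Markov process $(X_{t_j})_{0\le j\le N}$ in $[0,1]^d$ and square integrable discounted payoffs $Z_j=h_j(X_{t_j})$. The state $X_{t_0}$ is deterministic, and $X_{t_j}$ has a density for $j\ge1$. The integers $d$ and $N$ are part of the model. Starting from $\tau_N=N$, define for $j=N-1,\dots,1$
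\[
C_j(x)=\E[Z_{\tau_{j+1}}\mid X_{t_j}=x],\qquad
\tau_j=\begin{cases}j&\text{if }Z_j\ge C_j(X_{t_j}),\\ \tau_{j+1}&\text{otherwise.}\end{cases}
\]
The price and the value under perfect foresight are
\[
U_0=\max\big(Z_0,\E[Z_{\tau_1}]\big),\qquad U_0^*=\max\Big(Z_0,\E\big[\max_{j\ge1}Z_j\big]\Big).
\]
We call a model \emph{admissible} if
\begin{equation}
\label{eq:ties}
\P\big(Z_j=C_j(X_{t_j}),\ Z_j\ne Z_{\tau_{j+1}}\big)=0\qquad\text{for }1\le j\le N-1.
\end{equation}
This holds when there are no ties. It also allows ties that do not affect the cash flow, such as those that follow a knock-out. We assume no smoothness, no bound on the densities and no uniqueness of the best splits.

\subsection{Description of the algorithm}

Simulate $M$ independent paths, indexed by $i$, and set $\hat\tau_N^{(i)}=N$. For $j=N-1,\dots,1$, grow a tree $\hT_p^{j,M}$ with fresh labels on the pairs $\big(X_{t_j}^{(i)},Z^{(i)}_{\hat\tau^{(i)}_{j+1}}\big)$. Set $\hat\tau_j^{(i)}=j$ if $Z_j^{(i)}\ge\hT_p^{j,M}(X_{t_j}^{(i)})$, and $\hat\tau_j^{(i)}=\hat\tau_{j+1}^{(i)}$ otherwise. The same paths are used at all dates. Applying the fitted trees to a new independent path gives exercise dates $\hat\tau_j$. The in-sample price and the resimulated price are
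\[
U_0^{p,M}=\max\Big(Z_0,\frac1M\sum_{i=1}^MZ^{(i)}_{\hat\tau_1^{(i)}}\Big),\qquad
V_0^{p,M}=\max\big(Z_0,\E[Z_{\hat\tau_1}\mid\text{trees}]\big).
\]

\subsection{Main result}

\begin{theorem}
\label{thm:main}
Let $0<q\le1$, and let $p=p_M\to\infty$ be a deterministic sequence. The following statements are equivalent.
\begin{itemize}
\item[(i)] $U_0^{p,M}\to U_0$ in probability in every admissible model.
\item[(ii)] $V_0^{p,M}\to U_0$ in probability in every admissible model.
\item[(iii)] Either $q<1$ and $2^p=O(M)$, or $q=1$ and $2^p=o(M)$.
\end{itemize}
\end{theorem}

This follows from Theorems~\ref{thm:cv} and~\ref{thm:div} below.

\section{Convergence of the algorithm}
\label{sec:cv}

\subsection{Notation}

We first study a single regression. Let $(X_i,Y_i)$ be i.i.d.\ copies of a pair $(X,Y)$, where $X$ has a density and $\E[Y^2]<\infty$. The pair $(X,Y)$ itself is independent of the tree. Put
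\[
f(x)=\E[Y\mid X=x],\quad \xi=Y-f(X),\quad \sigma^2(x)=\E[\xi^2\mid X=x],\quad \xi(B)=\sum_{X_i\in B}\xi_i .
\]
The responses in LS are not independent. We therefore grow the tree on responses $Y_i'$ which may depend on the whole sample, and which satisfy
\begin{equation}
\label{eq:pert}
\E\Big[\frac1M\sum_{i=1}^M\big(\one_{\{Y_i'\ne Y_i\}}+|Y_i'-Y_i|\big)\Big]\to0 .
\end{equation}
The labels are independent of $(X_i,Y_i,Y_i')_{i\le M}$. Once the directions are fixed, a \emph{candidate} is the family of cells produced by an arbitrary choice of thresholds. The fitted tree $A$ is one candidate. We regard it as grown to infinite depth.

We use symmetrization and Dudley's bound \citep[Section~2.3 and Corollary~2.2.8]{VW}. The latter says that if a separable process $S$ has sub-Gaussian increments for a semimetric $\varrho$ with packing numbers $D(\cdot)$, then
\[
\E\sup_{\varrho(g,g')\le r}|S(g)-S(g')|\le C\int_0^r\sqrt{\log D(\rho)}\,d\rho .
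\]

\subsection{Preliminary results}

The first lemma says that the masses of the cells nearly determine a candidate.

\begin{lemma}
\label{lem:cover}
Fix the directions and a probability measure $\mu$. For any candidates $B,B'$ and any node $v$,
\begin{equation}
\label{eq:compare}
\sum_{e=0,1}\mu(B_{ve}\triangle B'_{ve})\le2\mu(B_v\triangle B'_v)+\sum_{e=0,1}|\mu(B_{ve})-\mu(B'_{ve})| .
\end{equation}
For $k\ge1$ and $0<\eta\le1$, the candidates can be divided into at most $\exp(C2^k\log(2/\eta))$ groups so that $\sum_{|v|=k}\mu(B_v\triangle B_v')\le\eta$ whenever $B$ and $B'$ are in the same group. The constant $C$ is absolute.
\end{lemma}
\begin{proof}
We may assume $s_v\le s_v'$. Then $B_{v0}\setminus B'_{v0}\subset B_v\setminus B'_v$ and $B'_{v1}\setminus B_{v1}\subset B'_v\setminus B_v$. Inequality \eqref{eq:compare} follows from $\mu(S\triangle S')\le2\mu(S\setminus S')+|\mu(S)-\mu(S')|$.

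Let $c_j$ be the $\ell^1$ distance between the mass vectors $(\mu(B_v))_{|v|=j}$ and $(\mu(B'_v))_{|v|=j}$. Iterating \eqref{eq:compare} gives $\sum_{|v|=k}\mu(B_v\triangle B_v')\le\sum_{j=1}^k2^{k-j}c_j$. The unit $\ell^1$ ball of $\R^{2^j}$ can be divided into at most $(5/\rho_j)^{2^j}$ sets of diameter at most $\rho_j=\eta4^{j-k}/2$. Group the candidates according to the sets that contain their mass vectors. We have $\sum_j2^{k-j}\rho_j\le\eta$ and $\sum_j2^j\log(5/\rho_j)\le C2^k\log(2/\eta)$.
\end{proof}

\begin{lemma}
\label{lem:max}
Fix the directions.
\begin{itemize}
\item[(a)] There is a function $\omega$ with $\omega(0+)=0$, depending only on the law of $(X,Y)$, such that for all $k$, $M$ and $\eta\in(0,1]$,
\[
\E\sup\sum_{v\in W}|\xi(B_v)-\xi(B_v')|\le\omega(\eta)\sqrt{M2^k}.
\]
The supremum is over all $W\subset\{0,1\}^k$ and all candidates with $\sum_{v\in W}\P_M(B_v\triangle B_v')\le\eta$.
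\item[(b)] Assume $2^p\le\Lambda M$ with $\Lambda\ge1$. For $0<\eps\le1$, let $\cU_\eps$ be the class of unions of at most $\eps M$ cells of depth at most $p$ taken from one candidate. If $(X_i,\psi_i)$ are i.i.d.\ copies of $(X,\psi)$, then
\[
\E\sup_{S\in\cU_\eps}\Big|\frac1M\sum_{i=1}^M\psi_i\one_S(X_i)-\E[\psi\one_S(X)]\Big|\le C_\Lambda\|\psi\|_2\sqrt\eps\log(2/\eps).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\cG$ be the class of functions $g=\sum_{|v|=k}u_v\one_{B_v}$, where $B$ is a candidate and $u_v\in\{-1,0,1\}$. Two such functions with the same $u$ satisfy $|g-g'|^2\le2\sum_{u_v\ne0}\one_{B_v\triangle B_v'}$. By Lemma~\ref{lem:cover}, for every $\mu$ and $\rho\le1$, the $L^2(\mu)$ covering number of $\cG$ at radius $\rho$ is at most $\exp(C2^k\log(2/\rho))$. The supremum in (a) is at most that of $\sum_i\xi_i(g-g')(X_i)$ over $g,g'\in\cG$ with $\|g-g'\|^2_{L^2(\P_M)}\le2\eta$.

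Write $\xi=\xi'+\xi''$, where $\xi'=\xi\one_{\{|\xi|\le b\}}-\E[\xi\one_{\{|\xi|\le b\}}\mid X]$. Conditionally on the $X_i$, Hoeffding's inequality and Dudley's bound show that $\xi'$ contributes at most $Cb\,\eta^{1/4}\sqrt{M2^k}$. For $\xi''$, symmetrize and apply Dudley's bound to all of $\cG$, with $\mu$ giving $X_i$ a mass proportional to $(\xi_i'')^2$. This contributes at most $C\|\xi''\|_2\sqrt{M2^k}$. Since $\|\xi''\|_2\to0$ as $b\to\infty$, it suffices to take $b=\eta^{-1/8}$.

(b) We may assume $L=\lfloor\eps M\rfloor\ge1$. We count the subsets of the sample cut out by $\cU_\eps$. The nodes can be chosen in at most $(2e\Lambda M/L)^L$ ways. The subset is then determined by the number of points that each ancestor of these nodes sends to the left. At depth $j$ there are at most $L_j=\min(2^j,L)$ ancestors. Their counts add up to at most $M$, which leaves at most $\binom{M+L_j}{L_j}\le(2eM/L_j)^{L_j}$ choices. The depths with $2^j\le L$ contribute $O(L\log(2eM/L))$ in total to the logarithm of the count. There are at most $1+\log_2(\Lambda M/L)$ other depths. The logarithm of the count is therefore at most $C_\Lambda\eps M\log^2(2/\eps)$. Symmetrization and the sub-Gaussian bound for a finite maximum give the result.
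\end{proof}

\subsection{Size of the leaves}

Call a compact set $G$ \emph{regular} if $f$ restricted to $G$ is continuous, $\sigma$ is bounded and bounded away from zero on $G$, and
\[
\sup_{x\in G}\E[\xi^2\one_{\{|\xi|>b\}}\mid X=x]\to0\qquad\text{as }b\to\infty.
\]
By the theorems of Lusin and Egorov, $\P(\sigma(X)>0,X\notin G)$ can be made arbitrarily small with $G$ regular.

Given $\eps\in(0,1)$ and an integer $m\ge2$, a node $v$ of a candidate $B$ is called
\begin{itemize}
\item \emph{typical} if $\eps\le2^{|v|}\P_M(B_v)\le1/\eps$;
\item \emph{balanced} if $|2^{|u|}n(B_{vu})-n(B_v)|\le4^{-m}n(B_v)$ for all words $u$ with $|u|\le m$.
\end{itemize}

\begin{lemma}
\label{lem:key}
Let $0<q<1$, let $G$ be regular and let $\eps\in(0,1)$. There are $m$ and $n_0\ge1$ with the following property. For every deterministic sequence $k=k_M$ with $n_0\le M2^{-k}=O(1)$, the expected number of nodes of depth $k$ of the fitted tree that are typical, are balanced and contain a sample point of $G$ is at most $(3\eps+o(1))2^k$.
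\end{lemma}

The idea is that a balanced subtree is cheap to describe, so the noise in its bottom cells behaves as it would in fixed cells. It then displays a pattern that no greedy cut can leave behind.

\begin{proof}
{\bf Step 1: discarding nodes.} Let $\rho_M=(1-\frac q{2d})^{k/2}$, which tends to $0$. Call a node of depth $k$ \emph{clean} if its cell has diameter at most $\rho_M$ and all its sample points satisfy $X_i\in G$ and $Y_i'=Y_i$. If a node contains a sample point of $G$ and is not clean, then it contains an $X_i$ such that
\[
\diam A_k(X_i)>\rho_M,\quad\text{or}\quad Y_i'\ne Y_i,\quad\text{or}\quad 0<\dist(X_i,G)\le\rho_M .
\]
By Lemma~\ref{lem:diam} and \eqref{eq:pert}, the expected number of such indices is $o(M)=o(2^k)$.

Call a node $w$ of depth $k+m-2$ \emph{aligned} if it is greedy and $\delta_{w0}=\delta_w$. These events are independent and have probability $\beta=(1-q)/d$. Call a node of depth $k$ \emph{well labelled} if it has at least $\beta2^{m-3}$ aligned descendants. For $m$ large, this fails with probability at most $\eps$.

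Let $\hat V$ be the set of nodes of depth $k$ that are clean, well labelled, typical and balanced. It suffices to prove that $\P(|\hat V|\ge\eps2^k)\le\eps+o(1)$.

{\bf Step 2: a forbidden pattern.} Put $t=(M2^{-k-m})^{1/2}$; our choice of $n_0$ will give $t\ge1$. Define
\[
\Xi_w(B)=t^{-1}\big(\xi(B_{w00}),\xi(B_{w01}),\xi(B_{w10}),\xi(B_{w11})\big),\qquad \pi=(20,-20,0,0).
\]
We claim that for $M$ large, every aligned $w$ below a node $v\in\hat V$ satisfies
\begin{equation}
\label{eq:forbid}
\|\Xi_w(A)-\pi\|_\infty>2 .
\end{equation}
Suppose not, and let $c$ be the value of $f$ at one sample point of $A_v$. The cell holds a bounded number of points, and $f$ is uniformly continuous on $G$. So for $M$ large, the four sums of $(Y_i'-c)/t$ are within $3$ of the entries of $\pi$. With $\nu=2^{-m}n(A_v)$, balance gives $n(A_{w0}),n(A_{w1})\ge\nu$ and $n(A_{w00})\le3\nu/2$. The score \eqref{eq:score} of the cut made at $w$ is thus at most $72t^2/\nu$. Since $w$ is aligned, the cut that separates $A_{w00}$ from the rest of $A_w$ was also available. Its score is at least $17^2t^2/(3\nu/2)>72t^2/\nu$, a contradiction.

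{\bf Step 3: the pattern is frequent in fixed candidates.} Condition on the $X_i$ and on the labels. Let $V$ be any set of at least $\eps2^k$ well labelled nodes. Consider the candidates in which every $v\in V$ is typical, is balanced and has all its sample points in $G$. Group them by Lemma~\ref{lem:cover} at depth $k$, with $\mu=\P_M$ and $\eta=4^{-m}$, and choose a representative $B$ in each group. The pairs $(V,B)$ do not depend on the noise, and there are at most $\exp(Cm2^k)$ of them.

Fix such a pair. The cells of $B$ of depth $k+m$ below $V$ are disjoint. Each holds between $\eps t^2/2$ and $2t^2/\eps$ points, all in $G$. The coordinates of the vectors $\Xi_w(B)$ are therefore independent and centred, and their variances lie in a compact subset of $(0,\infty)$ that depends only on $G$ and $\eps$. Lindeberg's condition holds uniformly on $G$. Hence there are $c_0>0$ and $t_0\ge1$, \emph{independent of $m$}, such that
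\[
\P(\|\Xi_w(B)-\pi\|_\infty\le1)\ge c_0\qquad\text{whenever }t\ge t_0 .
\]
Take $n_0=2^mt_0^2$ and $c_1=c_0\eps\beta/16$. Call $w$ a \emph{witness} if it is aligned, lies below $V$ and satisfies $\|\Xi_w(B)-\pi\|_\infty\le1$. The expected number of witnesses is at least $2c_12^{k+m}$. By Chernoff's bound, there are fewer than $c_12^{k+m}$ with probability at most $\exp(-c_12^{k+m}/4)$. Choose $m$ so large that $c_12^m/4>Cm$. Then, with probability tending to one, every pair $(V,B)$ has at least $c_12^{k+m}$ witnesses.

{\bf Step 4: comparison.} Assume that this event holds and that $|\hat V|\ge\eps2^k$. Let $B$ be the representative of the fitted tree for $V=\hat V$, and put
\[
\Delta_i=\sum_{v\in\hat V}\sum_{|u|=i}\P_M(A_{vu}\triangle B_{vu}).
\]
We have $\Delta_0\le4^{-m}$. Both candidates are balanced on $\hat V$, so for $i\le m$,
\[
\sum_{v\in\hat V}\sum_{|u|=i}|\P_M(A_{vu})-\P_M(B_{vu})|\le\Delta_0+2\cdot4^{-m}\le3\cdot4^{-m}.
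\]
By \eqref{eq:compare}, $\Delta_i\le2\Delta_{i-1}+3\cdot4^{-m}$, and hence $\Delta_m\le2^{2-m}$. On the other hand, \eqref{eq:forbid} shows that $\|\Xi_w(A)-\Xi_w(B)\|_\infty\ge1$ at every witness. Therefore
\[
\sum_{v\in\hat V}\sum_{|u|=m}|\xi(A_{vu})-\xi(B_{vu})|\ge c_12^{k+m}t=c_1\sqrt{M2^{k+m}} .
\]
By Lemma~\ref{lem:max}(a) at depth $k+m$ and Markov's inequality, this has probability at most $\omega(2^{2-m})/c_1$. For $m$ large, that is at most $\eps$.
\end{proof}

\begin{proposition}
\label{prop:leaves}
Assume condition (iii) of Theorem~\ref{thm:main}. For every $K$, the expected number of indices $i$ with $\sigma(X_i)>0$ and $n(A_p(X_i))\le K$ is $o(M)$.
\end{proposition}
\begin{proof}
The number is at most $K2^p$, which settles the case $q=1$. Let $q<1$. The number is nondecreasing in $p$, so we may assume $M\le2^p\le\Lambda M$. Fix $\eps$ and a regular $G$ with $\P(\sigma(X)>0,X\notin G)\le\eps$. Take $m$ and $n_0$ from Lemma~\ref{lem:key}.

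We use an energy increment argument to find a depth at which few nodes of substantial mass are unbalanced. Put $W_v=2^{|v|}\P_M(A_v)$ and $H_k=2^{-k}\sum_{|v|=k}\sqrt{W_v}\in[0,1]$. The ratios $W_{vu}/W_v$ with $|u|=m$ average to one, so
\[
H_k-H_{k+m}=2^{-k}\sum_{|v|=k,\,W_v>0}\sqrt{W_v}\;2^{-m-1}\sum_{|u|=m}\Big(\sqrt{W_{vu}/W_v}-1\Big)^2 .
\]
The ratios for shorter words are averages of those for $|u|=m$. So if $v$ is not balanced, one of the latter differs from $1$ by more than $4^{-m}$. The number of unbalanced nodes of depth $k$ with $W_v\ge\eps$ is thus at most $C_{m,\eps}2^k(H_k-H_{k+m})$. Take an integer $R\ge C_{m,\eps}/\eps$. One of the depths $k=\lfloor\log_2(M/n_0)\rfloor-rm$, $1\le r\le R$, satisfies $\E[H_k-H_{k+m}]\le1/R$. We work at this depth.

At most $\eps M$ points lie in nodes with $W_v<\eps$. On average, at most $\eps M$ points satisfy $\sigma(X_i)>0$ and $X_i\notin G$. Every other point to be counted lies in one of the following nodes:
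\begin{itemize}
\item a node with $W_v>1/\eps$, of which there are at most $\eps2^k$;
\item an unbalanced node with $W_v\ge\eps$, of which there are on average at most $\eps2^k$;
\item a node counted in Lemma~\ref{lem:key}.
\end{itemize}
Each node of depth $k$ has at most $K2^{p-k}$ points in leaves of size at most $K$. The expectation is therefore at most $(2\eps+5\eps K\Lambda+o(1))M$, and $\eps$ is arbitrary.
\end{proof}

\subsection{Convergence of the conditional expectations}

\begin{proposition}
\label{prop:reg}
Assume $p\to\infty$, condition (iii) of Theorem~\ref{thm:main} and \eqref{eq:pert}. Then
\[
\E\Big[\frac1M\sum_{i=1}^M|\hT_p^M(X_i)-f(X_i)|\Big]\to0,\qquad\text{and}\qquad \hT_p^M(X)\to f(X)\ \text{ in probability.}
\]
\end{proposition}
\begin{proof}
Let $2^p\le\Lambda M$. Let $\Pi$ be the operator that averages a vector of $\R^M$ over the leaves. It is a contraction for the norm $\|y\|=M^{-1}\sum_i|y_i|$. On the sample,
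\[
\|\Pi Y'-f\|\le\|Y'-Y\|+\|\Pi f-f\|+\frac1M\sum_{|v|=p}|\xi(A_v)| .
\]
The first term tends to zero in mean by \eqref{eq:pert}. For continuous $g$, the second is at most $2\|f-g\|+\|\Pi g-g\|$. It tends to zero in mean by Lemma~\ref{lem:diam} and the density of continuous functions in $L^1$. In the third term, recall that $\xi_i=0$ a.s.\ when $\sigma(X_i)=0$. By Proposition~\ref{prop:leaves} and the Cauchy--Schwarz inequality, the leaves with at most $K$ points contribute $o(1)$ in mean. There are at most $M/K$ other leaves. Sort them by the sign of $\xi(A_v)$ and apply Lemma~\ref{lem:max}(b) with $\psi=\xi$. They contribute $O(K^{-1/2}\log(2K))$ in mean. Letting $K\to\infty$ proves the first claim.

For the second claim it suffices, by symmetry, to prove that $\P(f(X)\le a,\hT_p^M(X)>b)\to0$ for all $a<b$. Fix a small $\eps$ and put $R=\lceil\log_2(1/\eps)\rceil$. Choose a relatively open set $Q\supset\{f\le a\}$ with $\P(X\in Q,f(X)>a)\le\eps^2$. Let $\nu$ be the number of $X_i\in Q$ with $\hT_p^M(X_i)>b$. By the first claim, $\P(\nu>\eps M)\le\eps+o(1)$. Let $S$ be the union of
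\begin{itemize}
\item the nonempty leaves contained in $Q$ with mean response above $b$;
\item the empty cells of depth at most $p-R$;
\item the empty cells of depth in $(p-R,p]$ whose parent is nonempty, is contained in $Q$ and has mean response above $b$.
\end{itemize}
Each parent in the last item contains a leaf from the first item. So $S$ is a union of at most $(R+1)\nu+2^{p-R+1}$ cells, and $n(S)\le\nu$. On the event $\{\nu\le\eps M\}$ we have $S\in\cU_{\eps'}$, where $\eps'=(R+1+2\Lambda)\eps$. Lemma~\ref{lem:max}(b) with $\psi=1$ gives
\[
\P(X\in S)\le2\eps+C_\Lambda\sqrt{\eps'}\log(2/\eps')+o(1).
\]
If $\hT_p^M(X)>b$ and $A_{p-R}(X)\subset Q$, then $X\in S$. Moreover, $\P(X\in Q,A_{p-R}(X)\not\subset Q)\to0$ by Lemma~\ref{lem:diam}. Let $\eps\to0$ to conclude.
\end{proof}

\subsection{Convergence of the prices}

\begin{theorem}
\label{thm:cv}
Assume $p\to\infty$ and condition (iii) of Theorem~\ref{thm:main}. In every admissible model, $U_0^{p,M}$ and $V_0^{p,M}$ converge to $U_0$ in $L^1$.
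\end{theorem}
\begin{proof}
We show by backward induction that the expected proportion of simulated paths with $Z_{\hat\tau_j}\ne Z_{\tau_j}$ tends to zero. This is clear for $j=N$. Assume it for $j+1$. Both cash flows are bounded by $\max_l|Z_l|\in L^2$. By the Cauchy--Schwarz inequality, \eqref{eq:pert} holds at date $j$ with $Y=Z_{\tau_{j+1}}$ and $Y'=Z_{\hat\tau_{j+1}}$. Proposition~\ref{prop:reg} thus applies with $f=C_j$. By \eqref{eq:ties}, on almost every path with $Z_{\hat\tau_j}\ne Z_{\tau_j}$,
\[
Z_{\hat\tau_{j+1}}\ne Z_{\tau_{j+1}}\qquad\text{or}\qquad 0<|Z_j-C_j(X_{t_j})|\le|\hT_p^{j,M}(X_{t_j})-C_j(X_{t_j})| .
\]
For every $\eps>0$, the expected proportion of paths in the second case is at most $\P(0<|Z_j-C_j(X_{t_j})|\le\eps)+o(1)$. This completes the induction.

The case $j=1$, the Cauchy--Schwarz inequality and the law of large numbers give $U_0^{p,M}\to U_0$ in $L^1$. For an independent path, the same induction with the second claim of Proposition~\ref{prop:reg} gives $\P(Z_{\hat\tau_1}\ne Z_{\tau_1})\to0$. Hence $V_0^{p,M}\to U_0$ in $L^1$.
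\end{proof}

\section{Divergence of the algorithm}
\label{sec:div}

\subsection{Description of the example}

Take $d=1$, $N=2$ and a measurable function $f:[0,1]\to[\frac12,\frac34]$. Let $X_{t_1}$ be uniform. Given $X_{t_1}=x$, let $X_{t_2}$ have density $2f(x)$ on $[0,\frac12]$ and $2(1-f(x))$ on $(\frac12,1]$. The contract is a digital put that can be surrendered for a fixed amount:
\[
Z_0=0,\qquad Z_1=\tfrac14,\qquad Z_2=\one_{\{X_{t_2}\le1/2\}} .
\]
All the densities lie between $\frac12$ and $\frac32$. Since $C_1=f>Z_1$, the model is admissible, and
\[
U_0=\int_0^1f,\qquad U_0^*=U_0+\tfrac14(1-U_0)\ge U_0+\tfrac1{16}.
\]
The algorithm grows one tree, on uniform points $X_i$ with Bernoulli responses $Y_i$ of mean $f(X_i)$. Throughout the example, $X$ is a uniform point independent of this tree. Let $\cK$ be the complete metric space of continuous functions $[0,1]\to[\frac12,\frac34]$ with the uniform distance.

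\begin{theorem}
\label{thm:div}
\begin{itemize}
\item[(a)] Let $0<q<1$ and $\limsup2^p/M=\infty$. For every $f$ in a dense $G_\delta$ subset of $\cK$, there is a sequence of sample sizes along which $U_0^{p,M}\to U_0^*$ in $L^1$ and $\liminf\E[U_0-V_0^{p,M}]>0$.
\item[(b)] Let $q=1$ and $\limsup2^p/M>0$. For every $f\in\cK$, neither price converges to $U_0$ in probability.
\end{itemize}
\end{theorem}

For (a) we need a signal that beats the noise in cells of bounded sample size. Its amplitude at the scale of these cells cannot tend to zero with $M$. Yet the amplitudes at about $\log_2M$ scales must add up to a small perturbation. They must therefore \emph{increase} towards the fine scales, without moving the best cuts at the coarse ones.

\subsection{Preliminary results}

A dyadic interval of level $j$ is an interval $(i2^{-j},(i+1)2^{-j}]\subset[0,1]$. Let $I_j(x)$ be the one containing $x$. Let $\chi_j$ be $1$ on the left half and $-1$ on the right half of each of these intervals. Its primitive is $\varphi_j(t)=\dist(t,2^{-j}\Z)$, and $\varphi_{j+1}\le\varphi_j$.

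For an interval $I$, let $\bar f_I$ be the mean of $f$ on $I$, and put $F_I(t)=\int_{\inf I}^t(f-\bar f_I)$. If $I$ is dyadic of level $j$, we say that $f$ is \emph{peaked on $I$ with amplitude $a\in(0,1]$} if, for one choice of sign,
\begin{equation}
\label{eq:peak}
\varphi_j-\tfrac54\varphi_{j+1}\le\pm F_I/a\le\varphi_j+\tfrac14\varphi_{j+1}\qquad\text{on }I .
\end{equation}

\begin{lemma}
\label{lem:kink}
There is an absolute constant $\kappa\in(0,\frac1{10})$ with the following property. Let $f$ be peaked on $I$ with amplitude $a$, let $z$ be the midpoint of $I$, and let $r>0$. Assume that every interval $B\subset[0,1]$ with an endpoint at $z$ satisfies
\begin{equation}
\label{eq:dev}
\big|\P_M(B)-|B|\big|+\Big|\frac1M\sum_{X_i\in B}Y_i-\int_Bf\Big|\le\kappa a^2\max(|B|,r).
\end{equation}
If the endpoints of a cell $J$ are within $\kappa a^2|I|$ of those of $I$, then the greedy cut of $J$ is within $r$ of $z$.
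\end{lemma}
\begin{proof}
The claim is trivial if $r\ge|I|$, so assume $r<|I|$. Write a threshold as $z+t|I|$, and let $t_-$ and $t_+$ correspond to the endpoints of $J$. Put $g(t)=\pm F_I(z+t|I|)/(a|I|)$. By \eqref{eq:peak}, for $|t|\le\frac12$,
\begin{equation}
\label{eq:g}
|g(t)-\tfrac12|\le\tfrac94|t|,\qquad |g(t)|\le\min\big(\tfrac12-\tfrac34|t|,\ \tfrac54(\tfrac12-|t|)\big).
\end{equation}
On the rest of $[t_-,t_+]$ we have $|g|\le\kappa a$.

Consider the sample points between $z$ and $z+t|I|$. Let $u(t)$ be their number divided by $M|I|$. Let $y(t)$ be the sum of their $\pm(Y_i-\bar f_I)$ divided by $aM|I|$. Both are multiplied by the sign of $t$. Write $u_\pm=u(t_\pm)$ and $y_\pm=y(t_\pm)$. Up to a positive factor, the gain \eqref{eq:gain} is $\hat g(t)^2/\hat w(t)$, where
\[
\hat g=y-y_--\frac{u-u_-}{u_+-u_-}(y_+-y_-),\qquad \hat w=(u-u_-)(u_+-u).
\]
By \eqref{eq:dev}, both $|u(t)-t|$ and $|y(t)-g(t)+\frac12|$ are at most $\kappa a\max(|t|,r/|I|)$. With absolute implied constants, it follows that
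\[
u_\pm=\pm\tfrac12+O(\kappa a),\qquad y_\pm=-\tfrac12+O(\kappa a),\qquad \hat g=g+O(\kappa a).
\]
In particular, $\hat g(0)^2/\hat w(0)=1+O(\kappa)$.

First let $r/|I|\le|t|\le\frac25$. Then $\hat g(t)-\hat g(0)=g(t)-\frac12+O(\kappa|t|)$. Using the first part of \eqref{eq:g},
\[
\frac{\hat g(t)^2}{\hat g(0)^2}=4g(t)^2+O(\kappa|t|),\qquad \frac{\hat w(t)}{\hat w(0)}=1-4t^2+O(\kappa|t|).
\]
In this range $4g(t)^2\le(1-\frac32|t|)^2\le1-4t^2-\frac12|t|$. For $\kappa$ small, the gain at $t$ is therefore strictly smaller than at $0$.

Next let $|t|\ge\frac25$, and put $w=\min(u-u_-,u_+-u)=\frac12-|t|+O(\kappa a)$. If $w=0$, the gain is zero. Otherwise, \eqref{eq:g} gives $|\hat g|\le\frac54w+O(\kappa a)$. We also have $|\hat g|\le w/a$, because the responses lie in $[0,1]$. Hence
\[
\hat g^2\le\tfrac54w|\hat g|+O(\kappa a)|\hat g|\le\tfrac{25}{16}w^2+O(\kappa w).
\]
Since $\hat w=w(1-w+O(\kappa))$, we get $\hat g^2/\hat w\le\frac15+O(\kappa)$. This is again smaller than the value at $0$.
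\end{proof}

We now construct the signal. Fix $\eps\in(0,\frac18)$ and a \emph{dyadic step function} $f_0$, that is, a function constant on the dyadic intervals of some level $\ell_0$. Assume that $f_0$ takes values in $[\frac12+\eps,\frac34-\eps]$. Let $L=\lceil\log_2(1/\eps)\rceil$. Given $0<\zeta\le\eps/4$ and integers $k>\ell>\ell_0$, put
\[
a_j=\begin{cases}\zeta^{j+1}&\text{if }0\le j<\ell,\\[2pt]
\dfrac{\eps}{400L}\Big(\dfrac9{10}\Big)^s&\text{if }\ell\le j<k\text{ and }Ls^2<k-j\le L(s+1)^2,\ s=0,1,\dots\end{cases}
\]
Since $\sum_s(2s+1)(9/10)^s=190$, we have $\sum_ja_j\le\eps$. We take $k$ so large that $a_\ell\le a_{\ell-1}$. Then
\begin{equation}
\label{eq:amp}
a_j\ge\frac{\eps}{400L}\,e^{-\sqrt{k-j}}\qquad\text{for all }j<k .
\end{equation}
The sequence $(a_j)$ is nonincreasing up to level $\ell$ and nondecreasing afterwards. Call $g$ a \emph{rise} if $a_g>a_{g-1}$; in that case $a_g=\frac{10}9a_{g-1}$. For each pair of consecutive rises $g'<g$, \emph{delete} the dyadic intervals of level $g$ that have an endpoint in $2^{-g'}\Z$. Let $D_j$ be the union of the deleted intervals of level at most $j$. Then
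\[
|D_k|\le\sum_{s\ge1}2^{1-L(2s+1)}\le\eps .
\]
Finally, define
\begin{equation}
\label{eq:f}
f=f_0+\sum_{j<k}(-1)^ja_j\,\chi_j\one_{D_j^c},\qquad\text{so that }\|f-f_0\|_\infty\le\eps .
\end{equation}

\begin{lemma}
\label{lem:takagi}
Let $I$ be a dyadic interval of level $j<k$ that is not contained in $D_j$ and on which $f_0$ is constant. Then the function \eqref{eq:f} is peaked on $I$ with amplitude $a_j$.
\end{lemma}
\begin{proof}
Fix $t\in I$, and let $e$ be the largest level smaller than $k$ with $t\notin D_e$. The terms of level less than $j$ are constant on $I$, and the others have mean zero. Let $g_1<g_2<\cdots$ be the rises in $(j,e]$, and put $b_l=\min(a_j,\dots,a_l)$. Then
\[
(-1)^jF_I(t)=\sum_{l=j}^e(-1)^{l-j}b_l\varphi_l(t)+\sum_s(a_{g_s}-a_{g_s-1})\sum_{l=g_s}^e(-1)^{l-j}\varphi_l(t).
\]
The sums over $l$ are alternating, with terms of nonincreasing size. So the first sum lies between $a_j(\varphi_j-\varphi_{j+1})(t)$ and $a_j\varphi_j(t)$. The double sum is at most
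\[
\frac{a_j}9\sum_{s}\Big(\frac{10}9\Big)^{s-1}\varphi_{g_s}(t)
\]
in absolute value. We have $\varphi_{g_1}\le\varphi_{j+1}$. If $g_2$ exists, then $t\notin D_{g_2}$, so $\varphi_{j+1}(t)\ge\varphi_{g_1}(t)\ge2^{-g_2}$. For $s\ge2$ this gives $\varphi_{g_s}(t)\le2^{-g_s-1}\le2^{-(s-1)}\varphi_{j+1}(t)$. The double sum is thus at most $\frac{a_j}9\sum_{s\ge1}(5/9)^{s-1}\varphi_{j+1}(t)=\frac{a_j}4\varphi_{j+1}(t)$ in absolute value, which proves \eqref{eq:peak}.
\end{proof}

\subsection{Size of the leaves in the example}

\begin{proposition}
\label{prop:fast}
Let $0<q<1$, and let $\eps$ and $f_0$ be as above. There is an integer $b$ with the following property. For every large $M$, there is a step function $f_M$ with $\|f_M-f_0\|_\infty\le\eps$ such that, in the model defined by $f_M$,
\[
\P\big(|A_{\lfloor\log_2M\rfloor+b}(X)|>b/M\big)\le6\eps .
\]
\end{proposition}
\begin{proof}
We choose, in this order, a large integer $K$, an integer $\ell>\ell_0$ with $2^{5K-\ell}\le\eps$, a small $\zeta$ and a large integer $\nu_0$. None of them depends on $M$. Put $k=\lfloor\log_2(M/\nu_0)\rfloor$ and $\nu=M2^{-k}\in[\nu_0,2\nu_0)$. Let $f_M$ be the function \eqref{eq:f}. We show that the cell of $X$ soon becomes almost dyadic, and then stays so down to level $k$.

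{\bf Step 1: the first $5K$ levels.} Let $\tilde f=f_0+\sum_{j<\ell}(-1)^j\zeta^{j+1}\chi_j$. Its population gain on $J=(\alpha,\beta]$ at $t$ is
\[
\frac{|J|}{(t-\alpha)(\beta-t)}\Big(\int_\alpha^t\Big(\tilde f-\frac1{|J|}\int_J\tilde f\Big)\Big)^2 .
\]
For a nonconstant step function, every maximizer of this gain is a jump point. Indeed, the integral is affine between jumps, and a strictly concave function $c\sqrt{(t-\alpha)(\beta-t)}$ cannot touch an affine function from above at an interior point.

Let $\cJ$ be the finite family of intervals longer than $2^{-\ell}$ with endpoints in $2^{-\ell-5K}\Z$. The \emph{coarsest point} of an interval is its interior dyadic rational with the smallest denominator; it is unique. For $\zeta$ small, the following two properties hold.
\begin{itemize}
\item The function $\tilde f$ jumps at every point of $2^{-\ell}\Z\cap(0,1)$. So on each $J\in\cJ$ the best gain is positive, and the maximizers lie in $2^{-\ell}\Z$.
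\item If $f_0$ is constant on $J\in\cJ$, the only maximizer is the coarsest point of $J$. Indeed, this point is an odd multiple of $2^{-j-1}$ for some $j<\ell$. On $J$, the function $\tilde f$ is a constant plus $\pm\zeta^{j+1}(\chi_j+O(\zeta))$, and the point is the only jump of $\chi_j$. There are finitely many intervals and thresholds to compare.
\end{itemize}

The primitive of $f_M-\tilde f$ is bounded by $\sum_{j\ge\ell}a_j2^{-j}$, which tends to $0$ as $M\to\infty$. Hence $\P_M([0,t])$ and $M^{-1}\sum_{X_i\le t}Y_i$ converge to $t$ and $\int_0^t\tilde f$, uniformly in $t$, in probability. The responses are bounded, so the gain \eqref{eq:gain} divided by $M$ is a uniformly continuous function of the increments of these two processes. It therefore converges in probability to the population gain, uniformly in $(J,t)$.

Attach a \emph{rounded cell} $J_v$ to every node of depth at most $5K$, starting with $[0,1]$ at the root. At a midpoint node, halve $J_v$. At a greedy node with $|J_v|>2^{-\ell}$, cut $J_v$ at the population maximizer nearest to $s_v$. At any other greedy node, cut it at its coarsest point. The rounded cells longer than $2^{-\ell}$ belong to $\cJ$. By induction on the depth and finiteness of $\cJ$, there is a sequence $\eta_M\to0$ with the following property. On an event of the sample whose probability tends to one, and for all values of the labels, the endpoints of $A_v$ are within $\eta_M$ of those of $J_v$ whenever $|J_v|>2^{-\ell}$.

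{\bf Step 2: reaching a dyadic cell.} Follow $X$ down the rounded cells. Given the sample and the steps made so far, $X$ is uniform in its rounded cell and the next label is independent. After $K$ steps the cell has mean length at most $(1-q/2)^K$. For $K$ large, $f_0$ is therefore constant on it with probability at least $1-\eps$. Assume that this is the case.

Divide the next $4K$ steps into blocks of four. A block is \emph{successful} if its four nodes are greedy, its first two cuts lead $X$ to a dyadic interval, and its last two lead $X$ to one of the two middle quarters of that interval.

Suppose that the four nodes are greedy, so that they cut at coarsest points. Let $c$ be the first cut, and say that $X$ falls in the right piece $(c,\beta]$; the other case is symmetric. The second cut is at $c+2^{-l}$, where $2^{-l}$ is the largest power of two smaller than $\beta-c$. The interval $(c,c+2^{-l}]$ is dyadic and covers at least half of the piece. The coarsest point of a dyadic interval is its midpoint. So each block succeeds with conditional probability at least $(1-q)^4/4$. For $K$ large, all blocks fail with probability at most $\eps$.

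Let $v_*$ be the node reached at the end of the first successful block, and write $J_{v_*}=I_{j_*}(X)$. The rounded cells of depth $5K$ and length at most $2^{-\ell}$ have total length at most $2^{5K-\ell}\le\eps$. Thus, with probability at least $1-3\eps$, the node $v_*$ exists, $j_*<\ell$, and $f_0$ is constant on $I_{j_*-2}(X)$.

{\bf Step 3: control of the sample.} Fix $\lambda$ with $1<\lambda<2/(1+q)$, and put
\[
r_j=\sqrt\nu\,\lambda^{k-j}/M,\qquad \kappa_j=\kappa a_j^2 .
\]
Fix $z$ and $s$, and take the supremum of the left side of \eqref{eq:dev} over $|B|\le s$. By symmetrization and Doob's inequality, its second moment is at most $Cs/M$. Apply Chebyshev's inequality with $s=2^lr_j$, $l\ge0$, and sum over $l$. This shows that \eqref{eq:dev}, with $I=I_j(X)$, $a=a_j$ and $r=r_j$, fails with probability at most $C/(M\kappa_j^2r_j)$. By \eqref{eq:amp}, the sum of these probabilities over $j<k$ is at most
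\[
C\nu^{-1/2}\sum_{i\ge1}\lambda^{-i}e^{4\sqrt i}=O(\nu^{-1/2}).
\]
From here on, the constants depend only on $\eps$ and $q$. Let $\mathcal E$ be the event that the conclusions of Steps~1 and~2 hold, that \eqref{eq:dev} holds for all $j<k$, and that $X\notin D_k$. Then
\[
\P(\mathcal E)\ge1-4\eps-O(\nu^{-1/2})-o(1).
\]

The endpoints of $A_{v_*}$ were created by the last two cuts of the successful block. For $M$ large, $\eta_M\le\kappa_j2^{-j}$ for all $j<\ell$. So on $\mathcal E$, Lemmas~\ref{lem:kink} and~\ref{lem:takagi} apply to both cuts. The endpoints of $A_{v_*}$ are then within $r_{j_*-2}\le4r_{j_*}$ of those of $I_{j_*}(X)$.

{\bf Step 4: staying close to the dyadic cells.} Starting from $v_{j_*}=v_*$, let $v_{j+1}$ be the left or right child of $v_j$ according as $I_{j+1}(X)$ is the left or right half of $I_j(X)$. Given the sample and the path to $v_*$, these moves are fair, the labels have their original law, and all of them are independent.

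Assign an error bound to each of the two endpoints, starting with $4r_{j_*}$ for both. At each step, the endpoint that is kept retains its bound. The new endpoint receives the average of the two bounds if $v_j$ is a midpoint node, and $r_j$ if $v_j$ is greedy. Let $e_j$ be the sum of the two bounds. Conditionally on the sample and the path to $v_*$,
\[
\E[e_{j+1}]=\frac{1+q}2\,\E[e_j]+(1-q)r_j .
\]
Since $r_j=\lambda r_{j+1}$ and $\lambda(1+q)/2<1$, it follows that $\E[e_j]\le Cr_j$ for $j_*\le j\le k$. By Markov's inequality and \eqref{eq:amp},
\[
\P\big(e_j>\kappa_j2^{-j}\text{ for some }j_*\le j<k\big)\le C\nu^{-1/2}\sum_{i\ge1}(\lambda/2)^ie^{2\sqrt i}=O(\nu^{-1/2}).
\]
Outside this event and on $\mathcal E$, Lemmas~\ref{lem:kink} and~\ref{lem:takagi} show by induction on $j$ that the endpoints of $A_{v_j}$ are within the assigned bounds of those of $I_j(X)$, up to $j=k$.

Given everything used to define $e_k$, the point $X$ is uniform in $I_k(X)$. So the probability that $X$ is within $e_k$ of an endpoint of $I_k(X)$ is at most $2^{k+1}\E[e_k]=O(\nu^{-1/2})$. If it is not, then $X\in A_{v_k}$ and $|A_{v_k}|\le2^{1-k}\le4\nu_0/M$. The node $v_k$ has depth at most $k+5K$. Choose $\nu_0$ so that the terms $O(\nu^{-1/2})$ add up to at most $\eps$, and take $b=\max(5K,4\nu_0)$.
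\end{proof}

\subsection{Divergence of the prices}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
(a) {\bf Step 1: a generic function has very short leaves.} In the model defined by $f$, put
\[
\Phi_M(f)=\E\big[\min(1,M|A_p(X)|)\big].
\]
Coupling the Bernoulli responses gives $|\Phi_M(f)-\Phi_M(f')|\le M\|f-f'\|_1$. Hence the sets
\[
\mathcal O_r=\{f\in\cK:\Phi_M(f)<1/r\text{ for some }M\ge r\},\qquad r=1,2,\dots,
\]
are open. To see that they are dense, take $f\in\cK$ and $\eps<1/(8r)$. Choose a dyadic step function $f_0$ with values in $[\frac12+\eps,\frac34-\eps]$ and $\|f-f_0\|_\infty\le2\eps$. By Proposition~\ref{prop:fast} and the first claim of Lemma~\ref{lem:diam}, for large $M$ with $p\ge\log_2M+b$,
\[
\Phi_M(f_M)\le6\eps+b\,(1-q/2)^{p-\lfloor\log_2M\rfloor-b}.
\]
Since $\limsup(p-\log_2M)=\infty$, this is at most $7\eps$ for some $M\ge r$. Approximate $f_M$ within $\eps/M$ in $L^1$ by a continuous function, and truncate that function between $\max(\frac12,f-3\eps)$ and $\min(\frac34,f+3\eps)$. Truncation does not increase the distance to $f_M$. The result belongs to $\mathcal O_r$ and is within $3\eps$ of $f$.

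By Baire's theorem, $\bigcap_r\mathcal O_r$ is a dense $G_\delta$ set. Fix $f$ in it, and work along a subsequence on which $\Phi_M(f)\to0$.

{\bf Step 2: the in-sample price.} Fix $\theta>0$, and let $\gamma_M$ be the total length of the leaves longer than $\theta/M$. Then $\E[\gamma_M]\to0$. These leaves meet at most $M\gamma_M(1+2/\theta)$ of the intervals $B_l=((l-1)/M,l/M]$. Since $\E\sum_ln(B_l)^2\le2M$, the Cauchy--Schwarz inequality shows that they contain $o(M)$ sample points on average. A sample point that shares a shorter leaf has a neighbour within $\theta/M$, which has probability at most $2\theta$. As $\theta$ is arbitrary, the expected proportion of points that are alone in their leaf tends to one. Such a point receives the cash flow $\max(\frac14,Y_i)$. Hence $U_0^{p,M}\to U_0^*$ in $L^1$.

{\bf Step 3: the resimulated price.} Early exercise at $x$ loses $f(x)-\frac14\ge\frac14$, so
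\begin{equation}
\label{eq:loss}
\E[U_0-V_0^{p,M}]\ge\tfrac14\,\P\big(\hT_p^M(X)=0\big).
\end{equation}
For every $\theta$, the leaf of $X$ is nonempty with probability at most $2\theta+o(1)$. It is therefore empty with probability tending to one.

Consider the event that exactly two sample points lie within $4/M$ of $X$, one in $(X-1/M,X)$ and one in $(X,X+1/M)$, and that both have response $0$. Its probability is at least $e^{-8}/16-o(1)$. Suppose that it holds and that the leaf of $X$ is empty. The first empty cell on the path of $X$ has length at most $2/M$, and it is one half of its parent. So the parent contains only zero responses, and $\hT_p^M(X)=0$. By \eqref{eq:loss}, $\liminf\E[U_0-V_0^{p,M}]\ge e^{-8}/64$.

(b) Along a subsequence we can choose $k\le p$ with $cM\le2^k\le M$, for some $c>0$. The cells of depth $k$ are the dyadic intervals. With probability bounded away from zero, $I_k(X)$ contains exactly one sample point and that point has response $0$. The same is true of $I_k(X_1)$. The estimator vanishes on such an interval. By \eqref{eq:loss} and the identity
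\[
U_0^{p,M}=\frac1M\sum_{i=1}^MY_i+\frac1M\sum_{i=1}^M\big(\tfrac14-\hT_p^M(X_i)\big)^+,
\]
both prices have a bias bounded away from zero along the subsequence. They are bounded, so neither converges to $U_0$ in probability.
\end{proof}

The function in Theorem~\ref{thm:div}(a) depends on the depth sequence. Our last result shows that restricting the models, for instance by smoothness, can increase the usable depth by a factor of at most $1/q$, as long as the densities are bounded and $U_0<U_0^*$.

\begin{proposition}
\label{prop:always}
Let $0<q\le1$ and $\liminf p/\log_2M>1/q$. In every model with bounded densities, in any dimension, $U_0^{p,M}\to U_0^*$ in $L^1$.
\end{proposition}
\begin{proof}
Fix a date, and write $X_i$ for the simulated states at that date. By Lemma~\ref{lem:diam}, the number of midpoint nodes on the path of $X_1$ is binomial with parameters $p$ and $q$. So for some $\gamma>0$, the leaf of $X_1$ has volume at most $M^{-1-\gamma}$ with probability tending to one. If such a leaf also contains $X_i$, then $\prod_{l=1}^d|X_1^l-X_i^l|\le M^{-1-\gamma}$. The density is bounded, so this product has a finite moment of order $-s$ for every $s\in(0,1)$. The probability that some $i\ge2$ satisfies the inequality is thus $O(M^{1-s(1+\gamma)})$, which tends to zero for $s$ close to $1$.

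Hence, with probability tending to one, the first path is alone in its leaf at every date. On this event $Z_{\hat\tau_j}=\max(Z_j,Z_{\hat\tau_{j+1}})$ for all $j$, so the path receives $\max_{j\ge1}Z_j$. Symmetry between the paths, the Cauchy--Schwarz inequality and the law of large numbers complete the proof.
\end{proof}

\section{Conclusion}

For trees that mix midpoint and greedy cuts, the two successive limits of \citet{EHL} can be merged in all admissible models exactly when $p\le\log_2M+O(1)$. Within this range, noise unbalances the greedy cuts enough to keep most noisy observations in large leaves. Beyond it, an arbitrarily small perturbation of the continuation value in our example restores the balance, and the algorithm acquires perfect foresight along a subsequence.

The convergence holds model by model, and we give no rate. For $q<1$, the necessity proof uses dimension one. If only a fixed dimension $d\ge2$ is allowed, our results place the critical depth between $\log_2M$ and $(1/q+o(1))\log_2M$, but do not determine it. Purely greedy trees ($q=0$) and random forests are not covered.

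\end{document}
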